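\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\bH}{\mathbf H}
\newcommand{\M}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\rkp}{\operatorname{rank}_+}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How many archetypes does a time series need?\\
A nonnegative Kronecker theorem for sliding windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
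\maketitle

\begin{abstract}
The Sliding Mask Method of De Castro and Mencarelli writes each window of a nonnegative time series as a mixture of $K$ nonnegative archetypes. We ask how $K$ must depend on the window length $p$. Without sign constraints, Kronecker's theorem says that $K$ stays bounded exactly for linear recurrence sequences. We prove the nonnegative counterpart: $K$ stays bounded if and only if the series obeys a linear recurrence and, for some lag $m$ and all large $t$, an inequality $x_{t+m}\le Cx_t$. Every other series needs at least $\log_2p$ archetypes, for every $p$. The criterion is decidable for rational recurrences. For sums of sinusoids we find three regimes, bounded, logarithmic and polynomial, governed by the shape of a zero set on a torus. For each $\eta>0$, an explicit finite sum of sinusoids needs $p^{1-\eta}$ archetypes. Finally, the archetypes of sums of sinusoids can be identifiable at arbitrarily long windows only if the data are exactly periodic.
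\end{abstract}

\section{Introduction}

Let $x=(x_t)_{t\ge0}$ be a nonnegative time series. The Sliding Mask Method (SMM) of De Castro and Mencarelli~\cite{DM} stacks its windows into a matrix, fits a product $\W\bH$ of nonnegative factors, and reads the forecast from a hidden corner of that product. The $K$ rows of $\bH$ are the \emph{archetypes}. We study the least $K$ for which the fit can be exact.

\begin{definition}[Nonnegative rank]
For a nonnegative matrix $\M$, finite or infinite, $\rkp\M$ is the least $K\le\infty$ such that $\M(i,j)=\sum_{k=1}^Ka_k(i)b_k(j)$ with all $a_k,b_k\ge0$.
\end{definition}

\begin{definition}[Archetype number]
The sliding matrix of $x$ with window $p$ is $\X_p=(x_{i+j})_{i\ge0,\,0\le j<p}$. The archetype number is $K_x(p):=\rkp\X_p$.
\end{definition}

The function $K_x$ is nondecreasing and $K_x(p)\le p$. By compactness (Lemma~\ref{lem:compact}), the value $K_x(p)$ is reached on a finite stretch of data, and $\sup_pK_x(p)$ is the nonnegative rank of the infinite Hankel matrix $(x_{i+j})_{i,j\ge0}$. The other ingredients of SMM do not affect the order of growth.
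\begin{itemize}
\item \textbf{Several series and a stride.} For $N$ series and stride $P\le p$, the nonnegative rank lies between $P^{-1}\max_nK_{x^{(n)}}(p-P+1)$ and $\sum_nK_{x^{(n)}}(p)$. Indeed, every window of length $p-P+1$ sits in a strided window at one of $P$ offsets.
\item \textbf{Convex weights.} On finite data, the constraint $\W\one=\one$ costs at most one archetype: scale $\bH$ up and add a zero row.
\item \textbf{The mask.} The forecast block meets only the last window of each series, so lower bounds apply to the training rows once the record is long enough.
\end{itemize}

\subsection{Guarantees on the number of archetypes}

\paragraph{The question}
In~\cite{DM} the model is motivated as a nonnegative, data-driven form of Fourier analysis. Without sign constraints this analogy is a theorem of Kronecker: the rank of $\X_p$ stays bounded if and only if $x$ is a \emph{linear recurrence sequence}, meaning that some nontrivial relation $\sum_jc_jx_{t+j}=0$ holds for all $t\ge0$. Finite sums of sinusoids are examples. \emph{For which series does the number of archetypes stay bounded, and how fast does it grow for the others?}

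\paragraph{Contributions}
\begin{itemize}
\item A necessary and sufficient condition for $K_x$ to be bounded, valid for all nonnegative series (Theorem~\ref{thm:kron}). It comes with a gap: an unbounded $K_x$ is at least $\log_2p$ at every $p$. The condition is decidable for rational recurrences (Corollary~\ref{cor:decide}).
\item Three growth regimes for sums of sinusoids, according to whether a certain zero set is empty, flat or curved (Theorem~\ref{thm:three}). In the last regime the exponent can be arbitrarily close to the trivial value~$1$ (Theorem~\ref{thm:linear}). Table~\ref{tab} gives examples.
\item A rigidity result for the uniqueness property of~\cite{DM}. For sums of sinusoids, uniqueness at arbitrarily long windows forces exact periodicity (Theorem~\ref{thm:unique}).
\end{itemize}

\begin{table}[!t]
\centering
\begin{tabular}{lll}
\toprule
Series $x_t$ & Rank of $\X_p$ & $K_x(p)$\\
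\midrule
$2+\cos t$ & $3$ & $3$\\
$1+\cos t$ & $3$ & $\Theta(\log p)$\\
$(1+\cos2\pi\sqrt2\,t+\cos2\pi\sqrt3\,t)^2$ & $13$ & at least $c\,p^{c}$\\
$\big(\sum_{l=1}^d\cos(2\pi\,2^{l/(d+1)}t)\big)^d$, $d$ even & at most $(2d+1)^d$ & at least $c_d\,p^{1-7/\sqrt d}$\\
\bottomrule
\end{tabular}
\caption{Rank and archetype number for long windows.}
\label{tab}
\end{table}

\subsection{Notation}

We write $\T^d=\R^d/\Z^d$, and $\|u\|$ for the distance from $u\in\R$ to $\Z$. A vector $\omega\in\R^d$ is \emph{nonresonant} if $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. In that case every tail of $(tm\omega)_{t\ge0}$ is dense in $\T^d$, for each integer $m\ge1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the series but not on $p$. We write $u\asymp v$ for $cv\le u\le Cv$.

We use freely that $\rkp$ does not increase on submatrices, is subadditive, and is submultiplicative under entrywise products. In particular, it is at most the sum of its values on the blocks of a finite partition into rectangles.

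\subsection{Related Works}

\paragraph{Hankel rank and positive realization}
Series of finite Hankel rank are surveyed in~\cite{GU}. The closest nonnegative result is the Berstel--Soittola theorem~\cite{Soittola,BR}. It characterizes the sequences $x_t=u^\top\mathbf A^tv$ with $u,\mathbf A,v$ nonnegative, known in control theory as positively realizable~\cite{BF}. Such a representation gives finitely many archetypes whose cone is invariant under the shift. That this asks for more than a nonnegative factorization of the Hankel matrix is known, see~\cite{vdH}. SMM imposes no invariance, and we know of no earlier characterization of the resulting larger class. The gap in Theorem~\ref{thm:kron} resembles the Morse--Hedlund theorem for symbolic sequences~\cite{MH}.

\paragraph{Rank versus nonnegative rank}
Logarithmic lower bounds obtained by counting supports appear in~\cite{BL}. Our logarithmic upper bound uses the folding idea of Ben-Tal and Nemirovski~\cite{BN}, in the matrix form of~\cite{FRT,Hrubes}. For matrices with $p$ columns, parameter counting gives examples of bounded rank with nonnegative rank of order at least $\sqrt p$~\cite{FRT}. Kwan, Sauermann and Zhao~\cite{KSZ} reach $p^{1-o(1)}$ with rank $p^{o(1)}$. These examples are not sliding matrices. The windows of one fixed sum of sinusoids involve only finitely many parameters, so our lower bounds use harmonic analysis instead. Insensitivity of rectangles to a small shift was used in communication complexity by Hatami, Hosseini and Lovett~\cite{HHL}. Lemma~\ref{lem:bessel} is a localized form of the orthogonality behind projection theorems such as~\cite{Kaufman}.

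\paragraph{Identifiability and sliding windows}
The uniqueness conditions of~\cite{DM} are stated for general factors. We ask which sliding matrices can have the uniqueness property. For clustering, it is known that sliding windows strongly constrain the learned centroids~\cite{KL,ALMZ}.

\section{Finiteness, growth and uniqueness}

\subsection{Finitely many archetypes at all window lengths}

\begin{theorem}[Nonnegative Kronecker theorem]\label{thm:kron}
For a nonnegative series $x$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_pK_x(p)<\infty$.
\item[(ii)] $K_x(p)<\log_2p$ for at least one $p$.
\item[(iii)] $x$ is a linear recurrence sequence, and there are $m\ge1$ and $C$ such that $x_{t+m}\le Cx_t$ for all large $t$.
\item[(iv)] $x$ is a linear recurrence sequence, and there is $D\ge1$ such that, on each residue class modulo $D$ and for large $t$, either $x_t=0$ throughout or $x_t\asymp t^k\rho^t$ throughout. The integer $k\ge0$ and the rate $\rho>0$ may depend on the class.
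\end{enumerate}
\end{theorem}

\begin{remark}
Being bounded away from zero is not enough. The series $1+t(1+\cos t)$ violates (iv), because on every residue class $x_t/t$ has lower limit $0$ and upper limit $2$.
\end{remark}

\begin{remark}[Overlap does not force shift invariance]\label{rem:three}
For every phase $\varphi$,
\[
2+\cos(i+j)=\tfrac23\sum_{k=1}^3\big(1+\cos(i+\varphi+\tfrac{2\pi k}3)\big)\big(1+\cos(j-\varphi-\tfrac{2\pi k}3)\big).
\]
So three archetypes suffice at all window lengths. Yet $2+\cos t$ has no positive realization of any size, since its dominant roots $e^{\pm\mathrm i}$ are not roots of unity~\cite{BR}.
\end{remark}

\subsection{Growth for sums of sinusoids}

Let $f\ge0$ be a nonzero trigonometric polynomial on $\T^d$, let $\omega$ be nonresonant, and set
\begin{equation}\label{eq:model}
x_t=f(t\omega),\qquad Z=\{\theta\in\T^d:f(\theta)=0\}.
\end{equation}
Every nonnegative finite sum of sinusoids is zero or of this form on each residue class of a suitable modulus. We call $Z$ \emph{flat} if it is a finite union of cosets of subtori (points included), and \emph{curved} otherwise.

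\begin{assumption}\label{A1}
$Z$ is a disjoint finite union of cosets of subtori, and at each point of $Z$ the Hessian of $f$ is positive definite in the directions normal to $Z$.
\end{assumption}

\begin{assumption}\label{A2}
There is $\nu$ such that $\|n\cdot\omega\|\ge c|n|^{-\nu}$ for all $n\in\Z^d\setminus\{0\}$.
\end{assumption}

Assumption~\ref{A2} holds for almost every $\omega$, and for every nonresonant $\omega$ with algebraic entries.

\begin{theorem}[Three regimes]\label{thm:three}
Let $x$ be given by~\eqref{eq:model} and let $p\ge2$.
\begin{enumerate}
\item[(a)] If $Z$ is empty, then $K_x(p)\le C$.
\item[(b)] If $Z$ is nonempty, then $K_x(p)\ge\log_2p$. Under Assumption~\ref{A1}, also $K_x(p)\le C\log p$.
\item[(c)] If $Z$ is curved, then under Assumption~\ref{A2}, $K_x(p)\ge c\,p^{c}$.
\end{enumerate}
\end{theorem}

By (b), the threshold $\log_2p$ in Theorem~\ref{thm:kron} is optimal up to a constant factor. At the other extreme, archetypes may save almost nothing over the $p$ coordinate vectors.

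\begin{theorem}[Nearly linear growth]\label{thm:linear}
Let $d\ge2$ be even, $\omega_l=2^{l/(d+1)}$, and $x_t=\big(\sum_{l=1}^d\cos2\pi\omega_lt\big)^d$. Then $\X_p$ has rank at most $(2d+1)^d$ for all $p$, whereas
\[
K_x(p)\ge c_d\,p^{1-7/\sqrt d}.
\]
\end{theorem}

\subsection{Uniqueness under long windows}

For $N$ series and stride $P$, the sliding matrix with $B$ windows per series has entries $x^{(n)}_{bP+j}$. Its rows are the pairs $(n,b)$ with $0\le b<B$, and its columns are $0\le j<p$. The property $(\mathbb P_{\rm u})$ of~\cite{DM} implies that the nonnegative factorization of this matrix with $K$ factors is unique up to permutation and scaling. A \emph{spike train} of period $\ell$ is a positive multiple of the indicator of one residue class modulo $\ell$.

\begin{theorem}[Uniqueness forces periodicity]\label{thm:unique}
Let $x^{(1)},\dots,x^{(N)}$ be nonnegative finite sums of sinusoids, not all zero, and fix $K$ and $P$. Suppose that along some sequence with $B\to\infty$ and $p\to\infty$, the sliding matrix has exactly one nonnegative factorization with $K$ factors, up to permutation and scaling.

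Then all the series have period $qP$, where $q$ is the order of some permutation of $K$ elements. If $N=P=1$, the series is a sum of spike trains whose periods add up to $K$. If moreover $K$ equals the Hankel rank, it is a single spike train.
\end{theorem}

\subsubsection*{Limitations and Discussion}

Our statements concern exact fits on sufficiently long records. Adding any constant $\eps>0$ to~\eqref{eq:model} makes the archetype number bounded in $p$. In the curved case, however, that bound is at least $c\eps^{-c}$, by the proof of Theorem~\ref{thm:three}(c).

Theorem~\ref{thm:three} does not determine the growth when $Z$ is flat and Assumption~\ref{A1} fails. Some such assumption is needed: Remark~\ref{rem:degenerate} gives an example with finite $Z$ and polynomial growth.

\section{Deciding whether finitely many archetypes suffice}

Deciding whether a linear recurrence sequence is nonnegative is tied to hard questions of Diophantine approximation~\cite{OW1}. The existence of a finite nonnegative factorization is a stronger property, and it can be tested. The tools are those of Ouaknine and Worrell~\cite{OW2}.

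\begin{corollary}\label{cor:decide}
Given a linear recurrence with rational coefficients and initial values, one can decide whether its solution $x$ is nonnegative with $\sup_pK_x(p)<\infty$.
\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:kron}, the property holds if and only if $x\ge0$ and every function $f$ in the normal form~\eqref{eq:normal} is strictly positive. The multiplicative relations among finitely many algebraic numbers are computable~\cite{Masser}, so the normal form is computable, with algebraic coefficients. Tarski's algorithm decides whether $\min f>0$. If this fails for some residue class, answer no. Otherwise it supplies positive rational lower bounds on the minima. Then~\eqref{eq:normal} gives a computable time after which $x_t\ge0$, and the earlier terms are checked directly.
\end{proof}

\section{Discussion and Conclusion}

A fixed number of archetypes describes all windows of a series exactly when the series has finite Hankel rank and, at some fixed lag, eventually rises by at most a bounded factor. Few frequencies are therefore not enough. A quasi-periodic signal that keeps approaching zero needs more archetypes as the window grows, possibly almost one per time step. A quasi-periodic signal that stays away from zero needs boundedly many, but unless it is periodic they are not identifiable at long windows. Remark~\ref{rem:three} shows the simplest case, where the phase $\varphi$ is free.

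Two questions remain open. What is the exact exponent for a given curved zero set? Under Assumption~\ref{A2}, is the growth always either at most polylogarithmic or at least a power of $p$?

\appendix

\section{Proofs}

The lemmas used here are proved in Appendix~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:kron}}

The implications (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(iii) are immediate. We show that (ii) implies (iii), and that (iii) implies both (iv) and (i).

\paragraph{Step 1: (ii) implies (iii)}
Write $\X_p=\W\bH$ with $K$ nonnegative factors and $2^K<p$. Since $K<p$, the columns of $\X_p$ are linearly dependent, which gives a recurrence. Since $2^K<p$, two columns $j<j'$ of $\bH$ have the same support. Then $\bH_{j'}\le C\bH_j$ entrywise, so $x_{i+j'}\le Cx_{i+j}$ for all $i$.

\paragraph{Step 2: a normal form}
For large $t$, a linear recurrence sequence equals $\sum_\lambda Q_\lambda(t)\lambda^t$, with finitely many $\lambda\neq0$ and polynomials $Q_\lambda$. Consider the group generated by the numbers $\lambda/|\lambda|$, and let $D$ be the order of its torsion subgroup. Its $D$-th powers form a free abelian group. A basis has the form $(e^{2\pi\mathrm i\omega_l})_{l\le d}$ with $\omega$ nonresonant, where $d=0$ is allowed.

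Fix $0\le a<D$ and put $y_s=x_{a+Ds}$. Unless $y$ is eventually zero, collect the terms of largest modulus $\rho$ and, among those, of largest degree $k$. For large $s$ this gives
\begin{equation}\label{eq:normal}
\rho^{-s}y_s=(s+1)^kf(s\omega)+\sum_\nu c_\nu(s+1)^{k_\nu}z_\nu^s .
\end{equation}
Here $f$ is a nonzero trigonometric polynomial on $\T^d$, and the sum is finite. Each $\nu$ has either $|z_\nu|<1$, or $|z_\nu|=1$ and $k_\nu<k$.

\paragraph{Step 3: (iii) implies $f>0$, hence (iv)}
Iterating (iii) gives $y_{s+m}\le C^Dy_s$ for large $s$. Let $s\to\infty$ with $s\omega\to\theta$. By~\eqref{eq:normal},
\[
f(\theta)\ge0,\qquad \rho^mf(\theta+m\omega)\le C^Df(\theta)\qquad\text{for all }\theta\in\T^d .
\]
A zero of $f$ would propagate along a dense orbit and force $f\equiv0$. So $\min f>0$, and (iv) follows.

\paragraph{Step 4: $f>0$ implies (i)}
Splitting both indices modulo $D$ cuts $(x_{i+j})$ into $D^2$ blocks. Each is a submatrix of $(y_{i+j})$ for one of the sequences $y$. A single row costs one factor, so it suffices to treat $(y_{i+j})$ for $i\ge i_0$ and $j\ge0$, with $i_0$ as large as we like. This settles the case where $y$ is eventually zero.

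Otherwise, put $s=i+j$ in the last sum of~\eqref{eq:normal}, expand the powers of $i+(j+1)$, and take real parts. The sum becomes $\sum_{r=1}^na_r(i)b_r(j)$ with real factors, and for some $\beta_r\in\{0,\dots,k\}$,
\[
|b_r(j)|\le B_r(j):=(j+1)^{\beta_r},\qquad a_r(i)=o(i^{k-\beta_r}).
\]
For the terms with $|z_\nu|<1$ we can take $\beta_r=0$. Let $\kappa=\frac12\min f$. Choose $i_0$ so that $|a_r(i)|\le A_r(i):=(\kappa/n)\,i^{k-\beta_r}$ for all $r$ and $i\ge i_0$. Then
\[
\rho^{-i-j}y_{i+j}=(i+j+1)^k\big(f(i\omega+j\omega)-\kappa\big)
+\Big[\kappa(i+j+1)^k-\sum_rA_rB_r\Big]+\sum_r(A_rB_r+a_rb_r).
\]
The first term has finite nonnegative rank, by the binomial formula and Lemma~\ref{lem:pos}. The bracket is a nonnegative combination of the products $i^{k-\beta}(j+1)^\beta$. Finally,
\[
A_rB_r+a_rb_r=\tfrac12(A_r+a_r)(B_r+b_r)+\tfrac12(A_r-a_r)(B_r-b_r)
\]
has nonnegative rank at most $2$. Multiplying by $\rho^i\rho^j$ completes the proof. \qed

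\subsection{Proof of Theorem~\ref{thm:three}}

Take $K=K_x(p)$ archetypes $b_1,\dots,b_K\in\R_+^p$. Their cone is closed and the points $i\omega$ are dense in $\T^d$. Hence
\begin{equation}\label{eq:torus}
f(\theta+j\omega)=\sum_{k=1}^{K}a_k(\theta)b_k(j)\qquad(\theta\in\T^d,\ 0\le j<p)
\end{equation}
with $a_k\ge0$. We may take the $a_k$ Borel: by Carath\'eodory's theorem, we can use for each $\theta$ the first linearly independent subfamily of archetypes whose cone contains the row.

Part (a) follows from Lemma~\ref{lem:pos}. If $Z\ne\emptyset$, the argument of Step~3 above shows that (iii) fails. Theorem~\ref{thm:kron} then gives $K_x(p)\ge\log_2p$.

\paragraph{Part 1: the upper bound in (b)}
We claim that for each $\theta_0\in Z$ there is a finite expansion
\begin{equation}\label{eq:local}
f(\theta)=\sum_nG_n(\theta)\sin^2\big(\pi n\cdot(\theta-\theta_0)\big),\qquad n\in\Z^d,
\end{equation}
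where the $G_n$ are real trigonometric polynomials with $G_n(\theta_0)>0$.

After a translation and an automorphism of $\T^d$, we may assume that $\theta_0=0$ and that its coset is $\{\theta_1=\dots=\theta_k=0\}$. Put $z_l=e^{2\pi\mathrm i\theta_l}$. Let $I$ be the ideal of Laurent polynomials generated by the products $(z_l-1)(z_{l'}-1)$ with $l,l'\le k$. By Taylor expansion in $z_1,\dots,z_k$, it contains every Laurent polynomial that vanishes to second order on the coset. So it contains $f$, and also $s_n:=\sin^2(\pi n\cdot\theta)=-\frac14z^{-n}(z^n-1)^2$ for every $n\in\Z^k$.

Let $S$ consist of the vectors $e_l$ with $l\le k$ and $e_l+e_{l'}$ with $l<l'\le k$. The identity
\[
2z_l(z_l-1)(z_{l'}-1)=(z_lz_{l'}-1)^2-(z_l-1)^2-z_l^2(z_{l'}-1)^2
\]
shows that the $s_n$ with $n\in S$ generate $I$.

The normal Hessian of $s_n$ at $0$ is $2\pi^2nn^\top$. The convex cone generated by these matrices is dense in the positive semidefinite cone, so it contains every positive definite matrix. Apply this to the normal Hessian of $f$ minus a small multiple of $\sum_{n\in S}nn^\top$. We obtain finitely many $c_n>0$, including all $n\in S$, such that $f-\sum c_ns_n$ has zero normal Hessian at $0$.

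This difference lies in $I$, so it equals $\sum_{n\in S}E_ns_n$. Taking real parts, we may assume the $E_n$ real. Comparing Hessians gives $\sum_{n\in S}E_n(0)nn^\top=0$. These matrices are linearly independent, so all $E_n(0)$ vanish. This proves~\eqref{eq:local} with $G_n=c_n+E_n$, where $E_n=0$ for $n\notin S$.

By Lemma~\ref{lem:pos}, every point of $\T^d\times\T^d$ has a product neighbourhood on which either $f(\theta+\phi)$ has finite nonnegative rank, or all the $G_n(\theta+\phi)$ of some expansion~\eqref{eq:local} do. Partition $\T^d\times\T^d$ into finitely many products of cubes, each inside such a neighbourhood. This partition does not depend on $p$. On the columns $\phi=j\omega$ with $j<p$, each squared sine in~\eqref{eq:local} has nonnegative rank $O(\log p)$ by Lemma~\ref{lem:fold}. Summing over terms and blocks gives $K_x(p)\le C\log p$.

\paragraph{Part 2: the lower bound in (c)}
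The set $Z$ is semialgebraic in $(S^1)^d$, so it is a finite union of analytic images of open cubes~\cite[Proposition~2.9.10]{BCR}. Lift each piece to $\R^d$. Suppose that $f$ vanished on the affine hull of every piece. Then $Z$ would be the union of the closures of the images of these hulls in $\T^d$, and so would be flat.

Hence some piece has an affine hull $V$ with $f|_V\not\equiv0$. Join the preimages of an affine basis of $V$ by a path in the cube, and approximate this path by a polynomial one. Its image is an analytic arc $\gamma$ with affine hull $V$ and $f\circ\gamma=0$.

By Assumption~\ref{A2} and the Erd\H os--Tur\'an--Koksma inequality~\cite[Chapter~2]{KN}, the points $j\omega$ with $j<p$ have discrepancy $O(p^{-c})$. So there is $\kappa>0$ such that every $\phi$ is within $Cp^{-\kappa}$, modulo $\Z^d$, of a nearest point $j(\phi)\omega$. By~\eqref{eq:torus}, the matrix $f(\theta+j(\phi)\omega)$ has a Borel nonnegative factorization with $K$ terms. It differs from $f(\theta+\phi)$ by at most $Cp^{-\kappa}$. Lemma~\ref{lem:curve} gives $K\ge c\,p^c$. \qed

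\begin{remark}\label{rem:degenerate}
The function $f=(\sin2\pi\theta_2-\sin^22\pi\theta_1)^2+\sin^62\pi\theta_1$ has only four zeros. On bounded sets,
\[
r^{-4}f\big(ru/2\pi,\;r^2v/2\pi\big)=(v-u^2)^2+O(r^2).
\]
Take $r=p^{-\kappa/6}$ and round the columns as above, at a further cost $O(r^{-4}p^{-\kappa})=O(r^2)$. Lemma~\ref{lem:curve}, applied to $(v-u^2)^2$, gives $K_x(p)\ge c\,p^c$ under Assumption~\ref{A2}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

Put $g(\theta)=\sum_{l=1}^d\cos2\pi\theta_l$ and $g_j(\theta)=g(\theta+j\omega)$. The rank bound follows by counting the frequencies of $g^d$. Since $1,\omega_1,\dots,\omega_d$ is a basis of a real number field, $\omega$ is badly approximable~\cite[Chapter~V]{Cassels}:
\begin{equation}\label{eq:bad}
\max_l\|j\omega_l\|\ge c\,j^{-1/d}\qquad(j\ge1).
\end{equation}
We may assume that $d>49$ and that $p$ is large. Fix a non-integer $s\in(\sqrt d/2,\sqrt d/2+0.1)$. Choose $\sigma,\delta\in2^{\Z}$ with
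\[
\tfrac12p^{-2/d}<\sigma\le p^{-2/d},\qquad \tfrac12\sigma^4p^{-1/s}<\delta\le\sigma^4p^{-1/s},
\]
and put $\delta_0=\frac12\delta\,(2p)^{-1/d}$. We measure subsets of $\T^d\times\{0,\dots,p-1\}$ by Lebesgue measure times counting measure.

The plan is to cover the pairs with $|g_j(\theta)|\asymp\delta$ by few rectangles that avoid the much smaller values of $|g_j|$, and then to show that each such rectangle covers little.

\paragraph{Step 1: a cover by rectangles}
Let $E=\{(\theta,j):\delta/2\le|g_j(\theta)|\le\delta\}$. The function $g$ has a regular zero at $(\frac14,\dots,\frac14)$, so $|E|\ge cp\delta$.

Take the factorization~\eqref{eq:torus} of $f=g^d$, with $K\le p$. Normalize it so that $\max_jb_k(j)=1$, whence $a_k\le d^d$. For $(\theta,j)\in E$, some $k$ satisfies $a_k(\theta)b_k(j)\ge\lambda:=(\delta/2)^d/p$. Choose $i\ge0$ with $2^{-i-1}<b_k(j)\le2^{-i}$. Then $2^i\lambda\le a_k(\theta)\le d^d$, so $i\le C\log p$. Thus $E$ is covered by at most $CK\log p$ rectangles
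\[
A\times B=\{a_k\ge2^i\lambda\}\times\{b_k>2^{-i-1}\}.
\]
On each of them $g_j^d>\lambda/2$, that is, $|g_j(\theta)|>\delta_0$. Fix one such rectangle.

\paragraph{Step 2: a critical scale for each column}
For $j\in B$, let $\mu_j$ be the image under $g_j$ of Lebesgue measure on $A$. We may assume $|A|>0$. Since $\mu_j$ is finite and vanishes on $[-\delta_0,\delta_0]$, the ratio $\mu_j[-R,R]/R^s$ attains its maximum over $R\in2^{\Z}$ at some $R_j>\delta_0$. Put $m_j=\mu_j[-R_j,R_j]\in(0,1]$. By maximality,
\begin{equation}\label{eq:max}
\mu_j[-R,R]\le(R/R_j)^s\,m_j\qquad(R\in2^{\Z}).
\end{equation}
Apply Lemma~\ref{lem:test} to the measure $m_j^{-1}\mu_j(R_j\,\cdot)$. It gives a function $\psi_j$, from a finite family depending only on $s$, such that
\begin{equation}\label{eq:witness}
m_j\le\Big|\int_A\psi_j(g_j/R_j)\,d\theta\Big|.
\end{equation}

\paragraph{Step 3: few columns are critical at a given scale}
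Fix $R\in2^\Z$ with $R\le\sigma^4$, and fix $\psi$ in the family. Let $B'=\{j\in B:R_j=R,\ \psi_j=\psi\}$ and $\Sigma=\sum_{j\in B'}m_j$. We claim that
\begin{equation}\label{eq:sum}
\Sigma\le C\sigma^{-2s-1}.
\end{equation}

Put $r=R/\sigma^2$. Fix a smooth real function $\chi$ supported in $[-1,1]^d$ with $\sum_{n\in\Z^d}\chi(\cdot-n)^2=1$. For each of the $r^{-d}$ points $Q\in r\Z^d/\Z^d$, set
\[
\chi_Q=\chi\big((\cdot-Q)/r\big),\qquad u_Q=\one_A\chi_Q,\qquad v_{Q,j}=\chi_Q\,\psi(g_j/R).
\]
The integral in~\eqref{eq:witness} equals $\sum_Q\langle v_{Q,j},u_Q\rangle$.

Call $(Q,j)$ \emph{near} if $|g_j|\le r$ somewhere on the support of $\chi_Q$. If it is not near, then $|g_j/R|>\sigma^{-2}$ on that support, so $|\psi(g_j/R)|\le1/p$ there because $\psi$ is a Schwartz function. Such pairs contribute at most $1/p$ for each $j$. If it is near, then $|g_j|\le Cr$ on the whole support. So~\eqref{eq:max} gives, for $j\in B'$,
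\[
\sum_{Q:\,(Q,j)\text{ near}}\|u_Q\|_2^2\le\mu_j[-Cr,Cr]\le C\sigma^{-2s}m_j .
\]
Sum~\eqref{eq:witness} over $j\in B'$, and apply Cauchy--Schwarz to the near pairs with $u_Q\neq0$. By Lemma~\ref{lem:bessel},
\[
\Sigma\le1+\big(C\sigma^{-2s}\Sigma\big)^{1/2}\Big(\sum_Q\sum_{j<p}\frac{|\langle v_{Q,j},u_Q\rangle|^2}{\|u_Q\|_2^2}\Big)^{1/2}
\le1+\big(C\sigma^{-2s-1}\Sigma\big)^{1/2}.
\]
This implies~\eqref{eq:sum}.

\paragraph{Step 4: conclusion}
We have $|E\cap(A\times B)|\le\sum_{j\in B}\mu_j[-\delta,\delta]$. By~\eqref{eq:max}, a column with $R_j>\sigma^4$ contributes at most $(\delta/\sigma^4)^s\le1/p$. Any other column contributes at most $(\delta/\delta_0)^sm_j\le Cp^{s/d}m_j$. These other columns fall into $O(\log p)$ classes $B'$. So~\eqref{eq:sum} gives
\[
|E\cap(A\times B)|\le C\,p^{s/d}\sigma^{-2s-1}\log p .
\]
Summing over the rectangles of Step~1 and using $|E|\ge cp\delta$, we obtain
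\[
K\ge c\,p^{\,1-1/s-(5s+10)/d}\,(\log p)^{-2}.
\]
For $d>49$ we have $1/s+(5s+10)/d\le4.5/\sqrt d+10.5/d\le6/\sqrt d$. The remaining factor $p^{1/\sqrt d}$ absorbs the logarithms. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

We view a factorization as a multiset of $K$ nonnegative matrices of rank at most one. Extend the series to $t\in\Z$ as sums of sinusoids. By Dirichlet's theorem they are \emph{recurrent}: for each $m\ge1$, there are integers $a\to\infty$ along which $x^{(n)}_{t+am}\to x^{(n)}_t$ for all $n$ and $t$.

\paragraph{Part 1: the shift permutes the terms}
By recurrence and Lemma~\ref{lem:compact}, the two-sided matrix $(x^{(n)}_{bP+j})$ with $b,j\in\Z$ has a factorization $\Y_1,\dots,\Y_K$. On the quadrant $b,j\ge0$ the factorization is unique. Indeed, two factorizations agree up to a permutation on each of the given finite matrices, and one permutation occurs infinitely often. No term vanishes on the quadrant, since otherwise a nonzero term could be split into two halves.

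The matrices $\Y_k(n,b+1,j-P)$ form another factorization of the two-sided matrix. So there is a permutation $\pi$ with
\[
\Y_k(n,b+1,j)=\Y_{\pi(k)}(n,b,j+P)\qquad(b,j\ge0).
\]
Let $q$ be the order of $\pi$ and $\ell_k$ the length of the cycle through $k$. Write $\Y_k=w_k(n,b)h_k(j)$ on the quadrant. Iterating gives $w_k(n,b+\ell_k)h_k(j)=w_k(n,b)h_k(j+\ell_kP)$. Hence, for some $\lambda_k\ge0$,
\[
w_k(n,b+\ell_k)=\lambda_kw_k(n,b),\qquad h_k(j+\ell_kP)=\lambda_kh_k(j).
\]

\paragraph{Part 2: periodicity}
The sequence $a\mapsto x^{(n)}_{bP+j+aqP}=\sum_k\lambda_k^{aq/\ell_k}\Y_k(n,b,j)$ is convex and bounded on $a\ge0$, hence nonincreasing. By recurrence it is constant, so the series have period $qP$. Its second difference at $a=0$ is $\sum_k(\lambda_k^{q/\ell_k}-1)^2\Y_k(n,b,j)=0$. Since no term vanishes, every $\lambda_k$ equals $1$.

\paragraph{Part 3: the case $N=P=1$}
The sum of the $\Y_k$ over a cycle of length $\ell$ is a Hankel matrix $(y_{b+j})$, with $y$ nonzero and $\ell$-periodic. It splits into $\ell$ rank-one terms according to $b\bmod\ell$, and also according to $j\bmod\ell$. By uniqueness the two splittings coincide. So each row is supported on a single class of $j$, and $y$ is a spike train.

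The shifts of a spike train of period $\ell$ span a space of dimension $\ell$ that contains the constants. With two or more cycles, the Hankel rank is therefore less than $K$. \qed

\section{Lemmas}\label{sec:lemmas}

\subsection{Constructing factorizations}

\begin{lemma}\label{lem:compact}
If every finite submatrix of $\M$ is a limit of matrices of nonnegative rank at most $K$, then $\rkp\M\le K$.
\end{lemma}
\begin{proof}
A factorization is a $K$-tuple of nonnegative matrices with vanishing $2\times2$ minors and sum $\M$. These conditions are closed, and each involves finitely many entries. Every entry of a term lies between $0$ and the corresponding entry of the sum. The Bolzano--Weierstrass theorem handles the finite submatrices, and Tychonoff's theorem then handles $\M$.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $f$ be a real trigonometric polynomial with $f(\theta_0+\phi_0)>0$. Then $f(\theta+\phi)$ has finite nonnegative rank on a product neighbourhood of $(\theta_0,\phi_0)$. If $f>0$ everywhere, it has finite nonnegative rank on $\T^d\times\T^d$.
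\end{lemma}
\begin{proof}
Write $f(\theta+\phi)=\langle a(\theta),b(\phi)\rangle$ with $a,b$ continuous and valued in $\R^r$. The open half-space $\{\langle\cdot,b(\phi_0)\rangle>0\}$ contains $a(\theta_0)$, so it contains a basis $e_1,\dots,e_r$ with sum $a(\theta_0)$. Near $(\theta_0,\phi_0)$, the coordinates of $a(\theta)$ in this basis and the numbers $\langle e_k,b(\phi)\rangle$ are all positive. This gives the local factorization. For the second claim, partition $\T^d\times\T^d$ into finitely many products of small cubes.
\end{proof}

\begin{lemma}[Folding, after~\cite{BN,FRT,Hrubes}]\label{lem:fold}
For every $\alpha\in\R$, the matrix $\sin^2\pi(u+j\alpha)$, with $u\in\T$ and $0\le j<p$, has nonnegative rank at most $8\lceil\log_2p\rceil+2$.
\end{lemma}
\begin{proof}
Call a \emph{tower of height $h$} any translate of the set of subset sums of numbers $s_1,\dots,s_h\ge0$ that satisfy $s_l\ge\sum_{l'>l}s_{l'}$ and $\sum_ls_l\le1$. We first show that $\sin^2\pi(u+v)$, with $u\in\T$ and $v$ in a tower, has nonnegative rank at most $2h+1$.

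This is clear for $h=0$. Otherwise, by shifting $u$, we may assume that the tower is $\{\sum_l\pm s_l/2\}$. For $u,v\in[-\frac12,\frac12]$,
\[
\sin^2\pi(u+v)=\sin^2\pi(|v|-|u|)+(\sin2\pi u\,\sin2\pi v)_+ .
\]
The last term has nonnegative rank at most $2$, because $(ab)_+=a_+b_++a_-b_-$. The values $|v|$ form a tower of height $h-1$, so induction applies.

Now assume, as we may, that $p=2^L$. By Dirichlet's theorem, $\alpha=a/q+\eta$ with $1\le q\le p$ and $|\eta|\le1/(qp)$. Modulo $1$, the points $j\alpha$ lie in $\{k/q+j\eta:0\le k<q,\ 0\le j<p\}$. Two towers cover this set, both generated by the numbers $2^l/q$ for $0\le l<\lfloor\log_2q\rfloor$ and $2^l|\eta|$ for $0\le l<L$. Their height is at most $2L$.
\end{proof}

\subsection{Analytic estimates}

\begin{lemma}\label{lem:curve}
Let $f\ge0$ be real analytic on $\R^d$. Suppose that $f$ vanishes on an analytic arc $\gamma:[0,1]\to\R^d$ but not identically on its affine hull $V$. Then there are a ball $U$ and $c>0$ with the following property, for all small $\eps>0$. If $a_k,b_k\ge0$ are Borel and
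\[
\Big|\sum_{k=1}^Ka_k(\theta)b_k(\phi)-f(\theta+\phi)\Big|\le\eps\qquad\text{on }U\times U,
\]
then $K\ge c\,\eps^{-c}$.
\end{lemma}
\begin{proof}
Let $V_0$ be the direction space of $V$ and $U_0$ its unit ball. Let $U$ contain $U_0$ and the $2$-neighbourhood of $\gamma$. Choose a unit vector $v\in V_0$ such that $f$ is not identically zero on $\gamma(\frac12)+\R v$. By analyticity, $f(\gamma(t)+\delta v)=\delta^mf_1(t,\delta)$ with $m\ge1$ and $f_1(\cdot,0)\not\equiv0$. So there is a smooth probability density $\chi$, compactly supported in $(0,1)$, on whose support $f(\gamma(t)+\delta v)\ge c\delta^m$ for all small $\delta>0$.

An analytic arc that lies in no hyperplane of $V$ is of finite type in $V$. By~\cite[Chapter~VIII, \S3.2]{Stein}, there is $\alpha\in(0,1]$ with
\[
\Big|\int e^{\mathrm i\xi\cdot\gamma(t)}\chi(t)\,dt\Big|\le C|\xi|^{-\alpha}\qquad(\xi\in V_0).
\]
Put $\tau=\alpha/(2m)$ and, for $0\le\delta\le1$,
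\[
J(\delta)=\sum_{k=1}^K\int_{U_0}\int a_k(\theta)^\tau\,b_k\big(\gamma(t)+\delta v-\theta\big)^\tau\chi(t)\,dt\,d\theta .
\]
After discarding zero terms and rescaling, all $a_k,b_k$ are bounded by $C$ on $U$. Apply Plancherel's theorem and Cauchy--Schwarz to $a_k^\tau\one_{U_0}$ and $b_k^\tau\one_{U\cap V}$. This gives
\[
|J(\delta)-J(0)|\le CK\sup_{\xi\ne0}|e^{\mathrm i\delta\xi\cdot v}-1|\,|\xi|^{-\alpha}\le CK\delta^\alpha .
\]
In $J(0)$ every product $a_kb_k$ is at most $\eps$, so $J(0)\le CK\eps^\tau$. Subadditivity of $y\mapsto y^\tau$ gives $J(\delta)\ge c\delta^{m\tau}-C\eps^\tau$. Therefore $\delta^{\alpha/2}\le CK(\eps^\tau+\delta^\alpha)$. Choosing $\delta^\alpha=\eps^\tau$ yields $K\ge c\,\eps^{-\tau/2}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $s>0$ be a non-integer. There is a finite family $\Psi$ of functions with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$ that has the following property. If a positive measure $\mu$ on $\R$ satisfies $\mu[-1,1]\ge1$ and $\mu(-r,r)\le(2r)^s$ for all $r>0$, then $|\int\psi\,d\mu|\ge1$ for some $\psi\in\Psi$.
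\end{lemma}
\begin{proof}
These measures form a vaguely compact set. By the uniform growth bound, $\mu\mapsto\int\psi\,d\mu$ is continuous on this set for every Schwartz function $\psi$.

Suppose that some $\mu$ in the set annihilates every $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$. Then $\hat\mu$ is supported at the origin, so $\mu$ has a polynomial density. Thus $\mu(-r,r)$ is a nonzero polynomial in $r$ lying between $0$ and $(2r)^s$. Its lowest degree is at least $s$ and its highest degree is at most $s$. This is impossible, since $s$ is not an integer.

The open sets $\{\mu:|\int\psi\,d\mu|>1\}$ therefore cover the compact set. A finite subcover gives $\Psi$.
\end{proof}

\begin{lemma}[Local Bessel inequality]\label{lem:bessel}
In the notation of Section~\ref{sec:linear}, Step~3, for large $p$, every $Q$ and every $u\in L^2(\T^d)$,
\[
\sum_{j<p}|\langle v_{Q,j},u\rangle|^2\le C\sigma^{-1}r^d\,\|u\|_2^2 .
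\]
\end{lemma}
\begin{proof}
Let $\Gamma_{jj'}=\langle v_{Q,j},v_{Q,j'}\rangle$. By the Schur test, it suffices to prove that $\sum_{j'}|\Gamma_{jj'}|\le C\sigma^{-1}r^d$ for each $j$. We always have $|\Gamma_{jj'}|\le Cr^d$. Call $j'$ \emph{parallel} to $j$ if $\nabla g_{j'}(Q)$ lies within distance $\sigma$ of $\R\,\nabla g_j(Q)$.

\emph{Parallel indices.} The gradient $\nabla g(\phi)=-2\pi(\sin2\pi\phi_l)_l$ is bounded. So for parallel $j'$, the vectors $\nabla g(Q+j'\omega)$ lie in $C/\sigma$ cubes of side $\sigma$. The preimage of such a cube under $\nabla g$ lies in $2^d$ cubes of side $C\sqrt\sigma\le Cp^{-1/d}$. By~\eqref{eq:bad}, the points $Q+j'\omega$ are $cp^{-1/d}$-separated, so each of these cubes contains at most $C$ of them. There are thus at most $C/\sigma$ parallel indices.

\emph{Other indices.} Write $\psi(y)=\int\hat\psi(\xi)e^{\mathrm i\xi y}\,d\xi$ and substitute $\theta=Q+rw$. Since $R=r\sigma^2$,
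\[
\Gamma_{jj'}=r^d\iint\hat\psi(\xi)\overline{\hat\psi(\xi')}\int\chi(w)^2e^{\mathrm i\Phi(w)/\sigma}\,dw\,d\xi\,d\xi',
\qquad
\Phi(w)=\frac{(\xi g_j-\xi'g_{j'})(Q+rw)}{r\sigma}.
\]
Here $|\xi|,|\xi'|\asymp1$ and $r\le\sigma^2$. As $j'$ is not parallel to $j$, we have $|\nabla\Phi|\ge|\xi'|-Cr/\sigma\ge c$ on the support of $\chi$. The derivatives of $\Phi$ of any fixed order at least two are $O(r/\sigma)=O(1)$. Hence the vector field $\nabla\Phi/|\nabla\Phi|^2$ and its derivatives up to order $d$ are uniformly bounded. Integrating by parts $d$ times along this field gives $|\Gamma_{jj'}|\le Cr^d\sigma^d\le Cr^dp^{-2}$. These indices contribute at most $Cr^d$ in total.
\end{proof}

\end{document}
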